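# On the Privacy of Additive Sketches with Public Seeds: A Leftover Hash Lemma for Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sketches output a sum $h_1(x)+\dots+h_k(x)$ of independently seeded functions of the input. Several of them are differentially private without added noise as long as the seeds are secret. For public seeds, Choi, Dachman-Soled, Liang, Liu and Yerukhimovich proved distributional differential privacy (DDP) for min-hash, in the random oracle model, on sets whose entropy is at least linear in their size.

We prove a general principle for such sums over any finite abelian group, assuming that the seeds are independent of the input and that only the sum is released. Suppose that $h(x)-h(x')$ overlaps its own shift for almost all pairs of inputs. Then the sum of enough iterations is $(\epsilon,\delta)$-indistinguishable from its shift, with exponentially small $\delta$, even given all the seeds. The main tool is an amplification theorem that turns a bound on statistical distance into an $(\epsilon,\delta)$ guarantee.

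For sums of bits we obtain a nearly tight condition for every sketch and every source. Fuzzy min-entropy $O(\lg(1/\delta)\lg k)$ at scale $O(\lg(1/\delta)/(\epsilon^2k))$ suffices to hide a unit shift. At the same scale, up to a constant, $\Omega(\lg(1/\delta))$ bits are necessary if $\delta\le(\epsilon/2)^{O(1)}$ and the guarantee is to survive $\lg(2k)$ bits of leakage. For inputs with enough fuzzy min-entropy and low sensitivity, this yields noiseless DDP for SimHash, for counts over a public sample, and for min-hash and LogLog with 3-wise independent hash functions.

## 1 Introduction

**Additive sketches.** An *additive sketch* draws independent copies $h_1,\dots,h_k$ of a random function $h$ and outputs
$$S(x)=h_1(x)+\dots+h_k(x).$$
When $h$ takes values in $\{0,1\}$, we call it a *counting sketch*. Min-hash [5] is a counting sketch: $h(B)$ records whether the set $B$ and a reference set $A$ have the same minimum under a random hash function. So are SimHash [6] and an opinion poll. The LogLog estimate [14] is a function of an integer-valued additive sketch.

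**Motivation.** The approximation error of a sketch can serve as the noise that differential privacy (DP) requires [4,7,11,22]. These results keep the seeds secret. In a distributed protocol, however, all parties hash their own data with the same seeds. The output is then a deterministic function of the input, and any protection must come from what the adversary does not know about that input. This is the setting of DDP [2].

Choi et al. [8] showed that min-hash can remain private in this setting. They work in the random oracle model under one of two assumptions. Either every secret element has high min-entropy, or the $n$ secret elements are uniform in a universe of size $\Omega(n^4)$ and keep about $8/9$ of their entropy after leakage. Their proofs use the hashes of individual elements as independent noise, so they are specific to min-hash and to sets with many unpredictable elements. This leaves a basic question open:

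> *Which sketches stay private when their seeds are published, and what exactly must the adversary not know?*

**A leftover hash lemma for differential privacy.** The leftover hash lemma [18] says that if $h(x)-h(x')$ is uniform for all $x\ne x'$, then $h(X)$ is nearly uniform given $h$ whenever $X$ has enough entropy. A useful sketch is far from uniform. Privacy asks for something different, namely that the output be indistinguishable from a shift of itself. We show that this property also follows from a condition on pairs. Throughout, $C$ is a sufficiently large absolute constant.

**Theorem 1 (Informal).** *Let $h$ take values in a finite abelian group $G$. Suppose that, for all but a $2^{-m}$ fraction of pairs $(x,x')$ drawn from the source, the distribution of $h(x)-h(x')$ shares mass $\rho$ with its shift by $v$. If $k\ge C\lg(1/\delta)\lg(|G|/\epsilon)/(\rho\epsilon^2)$ and $m\ge C\lg(1/\delta)\lg|G|$, then $S(X)$ and $S(X)+v$ are $(\epsilon,\delta)$-indistinguishable given the seeds.*

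The input need not consist of records, and nothing is assumed about $h$ on three or more inputs.

**Counting sketches and fuzzy min-entropy.** A counting sketch defines a distance $d(x,x')=\Pr[h(x)\ne h(x')]$. The *fuzzy min-entropy* [15] of a source at scale $\rho$ measures how hard it is to guess the input to within distance $\rho$. We show that this quantity governs privacy, source by source.

**Theorem 2 (Informal).** *A counting sketch with public seeds $(\epsilon,\delta)$-hides a unit shift on every source with fuzzy min-entropy $C\lg(1/\delta)\lg k$ at scale $C\lg(1/\delta)/(\epsilon^2k)$. It achieves DDP, with parameters adjusted for its sensitivity, if passing to a neighboring input rarely changes any iteration.*

**Theorem 3 (Informal).** *Suppose that a counting sketch $(\epsilon,\delta)$-hides a unit shift on a source after any $\lg(2k)$ bits of leakage. Then the source has fuzzy min-entropy at least $\frac12\lg(1/\delta)-\lg(1/\epsilon)-O(1)$ at scale $\lg(1/\delta)/(60\epsilon^2k)$.*

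The two scales agree up to a constant. When $\delta$ is below a fixed power of $\epsilon/2$, the two entropy bounds differ by a factor $O(\lg k)$. We do not know whether this factor can be removed.

**Consequences for min-hash.** Consider sets of size $\Theta(n)$ with an intersection of size $\Theta(n)$, and let $k\le n^{1-\Omega(1)}$. Min-hash achieves DDP with negligible $\delta$ once the honest set has $\omega(\lg n\lg k)$ bits of fuzzy min-entropy at a scale of $\omega(n\lg n/k)$ elements. For example, the adversary may know that the set is a uniform choice among $2^{\lg^3n}$ well-separated candidates. Thus polylogarithmic entropy can replace the linear entropy of [8]. The universe is arbitrary, and 3-wise independent hashing replaces the random oracle.

**On amplifying statistical closeness.** A second-moment calculation, as in the usual leftover hash lemma, bounds the statistical distance between $S(X)$ and $S(X)+1$. For a count in $\{0,\dots,k\}$ that distance is at least $1/(k+1)$, so such a bound cannot give negligible $\delta$. The output distribution could still have a few narrow dips, at positions that the adversary computes from the seeds.

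Theorem 4 rules this out. Split the iterations into $r$ blocks, and suppose that some test detects the shift. Draw a second copy of the last block, and reveal the values of both copies on the input. The adversary now has two tests against the remaining $r-1$ blocks. Each copy is fresh with respect to the test that uses the other copy. Statistical closeness therefore shows that the event on which both tests fire carries almost no advantage, and so the two advantages nearly add. After $r$ rounds, a suitable measure of advantage has grown by a factor of about $(4/3)^r$. It never exceeds 1, so it was exponentially small at the start.

**A note on composition.** Theorem 2 covers the joint release of $q$ independently seeded counting sketches that are chosen in advance. Each additional release costs $O(\lg k)$ bits of entropy. We do not treat adaptively chosen sketches.

**Adversary model.** The adversary is computationally unbounded and holds arbitrary auxiliary information. It sees all seeds and the sum, but not the individual terms. The seeds must be drawn independently of the input. Seed-dependent leakage cannot be allowed in general, since the parity of $S(X)$ exposes a unit shift. Computing the sum by semi-honest secure computation, as in [8], turns our guarantees into computational DDP. We make no claim about malicious parties, and we have not optimized constants.

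## 2 Related Works

**Private sketching.** Privacy without added noise is known, for secret seeds, for the Johnson–Lindenstrauss transform [4], for cardinality estimators [7,11,22] and for min-hash [8]. With public seeds, the usual approach is to add noise [7,17]. Desfontaines et al. [9] show that the full state of an accurate mergeable cardinality sketch is not private. This does not conflict with our results, which release only the estimate.

The closest work is [8]. From it we take the model, the use of independent bundles of iterations, and the idea of revealing the effect of the neighboring element during the analysis. For polynomial-size universes, its proof combines Chebyshev's inequality with a strong chain rule building on [21]. Our proof needs no block structure in the source.

**Noiseless privacy.** Privacy from adversarial uncertainty was formalized in [2,3]. Guarantees for exact aggregates are known for independent or locally dependent records [3,10,16]. Entropy alone cannot protect an exact count, since a source of high entropy may have a constant count. Wu et al. [23] study randomized mechanisms against adversaries with a Shannon-entropy constraint. Dodis et al. [12] study DP with imperfect randomness and no seed. One could also run an extractor on the input and use its output as added noise, but that changes the estimate. Our question concerns the unmodified sketch.

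**Techniques.** Fuzzy min-entropy was introduced by Fuller, Reyzin and Smith [15] for key derivation. Our bounds on statistical distance use a Fourier second-moment argument, as in Kaufman's proof of the projection theorem [19], and a greedy decomposition like the one used for spread families [1]. Combining correlated runs of a weak attack is familiar from hardness amplification [24]. To our knowledge, Theorem 4 is new.

## 3 Preliminaries

**Notations.** We write $\lg$ for the base-2 logarithm, $[a]_+=\max(a,0)$, $\mathsf{SD}$ for statistical distance, and $\mathrm B(k,p)$ for the binomial distribution. For distributions $P,Q$, the hockey-stick divergence is
$$\mathsf D_\epsilon(P,Q)=\sum_o[P(o)-e^\epsilon Q(o)]_+ .$$
We write $P\approx_{\epsilon,\delta}Q$ if $\mathsf D_\epsilon(P,Q)$ and $\mathsf D_\epsilon(Q,P)$ are both at most $\delta$. Post-processing does not increase $\mathsf D_\epsilon$. If a component has the same distribution under $P$ and $Q$, then $\mathsf D_\epsilon(P,Q)$ is the average of the divergences conditioned on that component.

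**Sources and sketches.** A *source* is a pair $(X,Z)$ of finitely supported random variables. The input $X$ lies in a finite set $\mathcal X$, and $Z$ is known to the adversary. The distribution of $h$ may depend on $Z$. Given $Z$, the functions $\mathbf h=(h_1,\dots,h_k)$ are i.i.d. and independent of $X$.

We identify a seed with the function that it defines. More generally, it suffices to prove indistinguishability given the sums of the functions in each of several blocks. The remaining information about the seeds can then be sampled without knowing $X$.

**Definition 1 (Hiding a shift).** *The sketch $S$ $(\epsilon,\delta)$-hides $v$ on $(X,Z)$ if*
$$(Z,\mathbf h,S(X))\approx_{\epsilon,\delta}(Z,\mathbf h,S(X)+v).$$

**Definition 2 (DDP and sensitivity).** *Fix a neighbor map $x\mapsto x^+$ on $\mathcal X$, which may depend on $Z$. The sketch is $(\epsilon,\delta)$-DDP on $(X,Z)$ if*
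$$(Z,\mathbf h,S(X))\approx_{\epsilon,\delta}(Z,\mathbf h,S(X^+)).$$
*It has sensitivity $\eta$ if, given any value of $Z$, every $x$ in the support of $X$ satisfies $\Pr_h[h(x^+)\ne h(x)]\le\eta$.*

With $B^+=B\cup\{x^*\}$, this is the statistical form of the definition in [8].

**Definition 3 (Fuzzy min-entropy).** *Let $d(x,x')=\Pr_h[h(x)\ne h(x')]$. The fuzzy min-entropy $H_\rho(X|Z)$ at scale $\rho$ is given by*
$$2^{-H_\rho(X|Z)}=\mathop{\mathbb E}_z\ \max_{K:\ \mathrm{diam}_d(K)\le\rho}\Pr[X\in K\mid Z=z].$$
*For random sets, $H^{\mathsf{set}}_t(B|Z)$ denotes the same quantity for the distance $|B\triangle B'|$ at scale $t$.*

Using balls as in [15] would change the scale by at most a factor of two. If $\Lambda$ takes at most $2^L$ values, then
$$H_\rho(X|Z,\Lambda)\ge H_\rho(X|Z)-L. \tag{1}$$
As in [13], this follows by bounding $\Pr[X\in K,\Lambda=\lambda\mid z]$ by $\Pr[X\in K\mid z]$ for each $\lambda$.

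## 4 Our Results

Unless stated otherwise, $\epsilon,\rho\in(0,1]$ and $\delta\in(0,1/2]$.

### 4.1 Sketches over a Finite Abelian Group

Let $h$ take values in a finite abelian group $G$ with $|G|\ge2$, and fix $v\in G$. Call a pair $(x,x')$ *$\rho$-separated* if $D=h(x)-h(x')$ satisfies $\mathsf{SD}(D,D+v)\le1-\rho$.

**Theorem 1.** *Let $X,X'$ be independent copies of the input given $Z$. Suppose that $(X,X')$ is $\rho$-separated except with probability $2^{-m}$. If*
$$k\ge\frac{C\lg(1/\delta)\lg(|G|/\epsilon)}{\rho\epsilon^2}\qquad\text{and}\qquad m\ge C\lg(1/\delta)\lg|G|,$$
*then $S$ $(\epsilon,\delta)$-hides $v$ on $(X,Z)$.*

### 4.2 Counting Sketches

**Theorem 2.** *(a) A counting sketch $(\epsilon,\delta)$-hides $1$ on $(X,Z)$ whenever*
$$k\ge\frac{C\lg(1/\delta)}{\rho\epsilon^2}\qquad\text{and}\qquad H_\rho(X|Z)\ge C\lg(1/\delta)\lg k .$$

*(b) Consider $q\ge1$ independently seeded counting sketches, each with $k$ iterations and sensitivity $\eta$. Let $s\ge1$ be an integer with $\Pr[\mathrm B(qk,\eta)>s]\le\delta/2$. Suppose that, for each of the sketches,*
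$$k\ge\frac{Cs^2\lg(qs/\delta)}{\rho\epsilon^2},\qquad k\eta\le\frac{\epsilon}{Cs},\qquad H_\rho(X|Z)\ge C\big(q+\lg(qs/\delta)\big)\lg k .$$
*Then releasing all $q$ outputs together with all seeds is $(\epsilon,\delta)$-DDP on $(X,Z)$.*

For the converse, call a neighbor map *$\eta_0$-visible* if, for every value of $Z$, there are a sign $\zeta\in\{\pm1\}$ and events $E,F$ on $h$ such that:

- $\Pr[E]\ge\eta_0$, and on $E$ we have $h(x^+)=h(x)+\zeta$ for all $x$ in the support.
- $\Pr[F]\ge1-1/(2k)$, and on $F$ we have $h(x^+)=h(x)$ for all $x$ in the support.

**Theorem 3.** *For every counting sketch, every source and every $\rho>0$, there is a function $\Lambda(X,Z)$ with at most $2k$ values for which the following holds. If $S$ $(\epsilon,\delta)$-hides $1$ on $(X,(Z,\Lambda))$, then*
$$\delta\ \ge\ \epsilon\cdot2^{-H_\rho(X|Z)}\cdot e^{-26-20\epsilon^2\rho k}.$$
*If instead $S$ is $(\epsilon,\delta)$-DDP on $(X,(Z,\Lambda))$ for an $\eta_0$-visible neighbor map, the same bound holds with an extra factor $\eta_0$.*

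Taking $\rho=\lg(1/\delta)/(60\epsilon^2k)$ gives the informal version.

### 4.3 Applications

**SimHash and public samples.** In SimHash, $h(x)$ records whether a random hyperplane puts $x$ on the same side as a reference vector. Here $d(x,x')$ is the angle between $x$ and $x'$ divided by $\pi$. In a poll, $x\in\{0,1\}^n$ and $h(x)=x_i$ for a uniform public index $i$. Here $d$ is the normalized Hamming distance, and changing one record has sensitivity $1/n$. Theorem 2 applies directly to both.

**Min-hash.** In the next two corollaries, $\epsilon,\lambda,c\in(0,1]$ are constants, $n\to\infty$, and $2\le k\le n^{1-c}$. The input is a subset $B$ of a finite universe $\mathcal U$. Its neighbor is $B^+=B\cup\{x^*\}$, where $Z$ determines $x^*$.

For min-hash, $Z$ also determines a set $A$. For a random hash function $\pi:\mathcal U\to[M]$, we let $h(B)=1$ exactly when $\min\pi(A)=\min\pi(B)$.

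**Corollary 1.** *Suppose that always $|A|,|B|\le n$ and $|A\cap B|\ge\lambda n$.*

*(a) Let $\pi$ be 3-wise independent with $M\ge12n$. If $H^{\mathsf{set}}_t(B|Z)=\omega(\lg n\lg k)$ for some $t=\omega(n\lg n/k)$, then min-hash is $(\epsilon,n^{-\omega(1)})$-DDP.*

*(b) Let $\pi$ be uniformly random with $M\ge|\mathcal U|^2$ and $|\mathcal U|=n^{O(1)}$. Suppose that $Z$ determines $A\cap B$ and that always $x^*\notin A\cup B$. If $H^{\mathsf{set}}_t(B|Z)=O(\lg n)$ for some $t=O(n\lg n/k)$, then after $\lg(2k)$ suitable bits of leakage, $(\epsilon,\delta)$-DDP requires $\delta\ge n^{-O(1)}$.*

A family of diameter $t$ contains at most $(|\mathcal U|+1)^t$ sets. Hence $H_t^{\mathsf{set}}$ is at least the average min-entropy minus $t\lg(|\mathcal U|+1)$. Part (a) therefore includes [8, Theorem 3] when the set sizes are of the same order and polynomial in the security parameter. It also applies to simple tabulation hashing, which is 3-wise independent and approximately min-wise [20].

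**LogLog.** Let $h(B)$ be the largest number of leading zeros of $\pi(x)$ over $x\in B$, where $\pi:\mathcal U\to\{0,1\}^w$. With $k$ independent hash functions, that is, without stochastic averaging, the LogLog estimate is a function of $S(B)$.

**Corollary 2.** *Let $\pi$ be 3-wise independent with $\lg n+5\le w=O(\lg n)$, and suppose that always $n/2\le|B|\le n$. If $H_t^{\mathsf{set}}(B|Z)\ge\lg^3n$ for some $t\ge n\lg^5n/k$, then $S$ is $(\epsilon,n^{-\omega(1)})$-DDP.*

## 5 The Amplification Theorem

In this section, $G$ is any abelian group, $v\in G$, and $X\sim\mu$. For $g:\mathcal X\to G$ and $T\subseteq\mathcal X$, define
$$f_{g,T}(y)=\mu\big(T\cap g^{-1}(y)\big),\qquad \mathsf R(g,T)=\frac12\sum_y\big|f_{g,T}(y)-f_{g,T}(y-v)\big| .$$
The quantity $\mathsf R(g,T)$ is at most $\mu(T)$, is subadditive over disjoint unions, and is unchanged when $v$ is replaced by $-v$. For every $Y\subseteq G$,
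$$\big|\mu\{x\in T:g(x)\in Y\}-\mu\{x\in T:g(x)+v\in Y\}\big|\le\mathsf R(g,T). \tag{2}$$

**Definition 4 (Smooth block).** *A random function $g$ is $(\alpha,\beta)$-smooth if $\mathbb E_g\,\mathsf R(g,T)\le\alpha\mu(T)+\beta$ for every fixed $T\subseteq\mathcal X$.*

In words, on every subsource of mass well above $\beta/\alpha$, the block hides $v$ up to statistical distance about $\alpha$.

**Theorem 4 (Amplification).** *Let $g_1,\dots,g_r$ be $(\alpha,\beta)$-smooth random functions, independent of each other and of $X$, where $\alpha\le\epsilon/80$ and $\epsilon\in(0,1]$. Put $Y_t=g_1+\dots+g_t$. Suppose that each $g_t$ and each $Y_t$ takes values in a fixed set of size at most $N$. Then*
$$(g_1,\dots,g_r,Y_r(X))\approx_{\epsilon,\delta}(g_1,\dots,g_r,Y_r(X)+v),\qquad\text{where }\ \delta=\sqrt{(3/4)^r+33N^{2r}\beta}.$$

*Proof.* Let $\beta'=N^{2r}\beta$ and $Y_0=0$. For each $i$, let $g_i'$ be an independent copy of $g_i$.

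**The views.** For $0\le t\le r$, put $W_t(x)=(g_i(x),g_i'(x))_{i>t}$. The *stage-$t$ view* is
$$O_t=\big(g_1,\dots,g_t,\ (g_i,g'_i)_{i>t},\ W_t(X),\ Y_t(X)\big).$$
Adding $v$ to a view means adding it to the last component. Let $P_t$ and $Q_t$ be the distributions of $O_t$ and $O_t+v$. Define
$$a_t(o)=\Big[1-e^\epsilon\frac{Q_t(o)}{P_t(o)}\Big]_+,\qquad \Gamma_t=\mathbb E_{P_t}[a_t^2],$$
with $a_t(o)=0$ when $P_t(o)=0$. We will show that, for $t\ge1$,
$$\Gamma_t\le\tfrac34\Gamma_{t-1}+3e^\epsilon\beta'. \tag{3}$$
Since $\Gamma_0\le1$ and $12e<33$, this gives $\Gamma_r\le\delta^2$. Hence $\mathsf D_\epsilon(P_r,Q_r)=\mathbb E_{P_r}[a_r]\le\delta$. Replacing $v$ by $-v$ gives the other direction.

Fix $t\ge1$. Write $O=O_t$, and let $O'$ be the same view with $g'_t$ in place of $g_t$. Both have distribution $P_t$. Both are functions of $O_{t-1}$, because $W_{t-1}(X)$ contains $g_t(X)$ and $g'_t(X)$. These two functions commute with adding $v$.

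**The overlap of two tests.** We claim that, for every set $\mathcal B$ of stage-$t$ views,
$$\Pr[O\in\mathcal B,\,O'\in\mathcal B]-\Pr[O+v\in\mathcal B,\,O'+v\in\mathcal B]\le\alpha\big(P_t(\mathcal B)+Q_t(\mathcal B)\big)+2\beta'. \tag{4}$$

Fix all functions except $g'_t$. Since $O$ does not involve $g'_t$, the event $O\in\mathcal B$ is now a fixed set $T$ of inputs. Partition $T$ into at most $N^{2r}$ parts according to the value of $(W_t(x),Y_{t-1}(x))$. On each part, and for each choice of $g_t'$, the view $O'$ depends on $x$ only through the additive term $g_t'(x)$. Apply (2) to each part, average over $g'_t$ using smoothness, and then average over the other functions. This gives
$$\Pr[O\in\mathcal B,\,O'\in\mathcal B]-\Pr[O\in\mathcal B,\,O'+v\in\mathcal B]\le\alpha P_t(\mathcal B)+\beta'.$$
Next fix all functions except $g_t$, and let $T$ be the event $O'+v\in\mathcal B$. The same argument gives
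$$\Pr[O\in\mathcal B,\,O'+v\in\mathcal B]-\Pr[O+v\in\mathcal B,\,O'+v\in\mathcal B]\le\alpha Q_t(\mathcal B)+\beta'.$$
Adding the two inequalities proves (4).

**Combining the tests.** Write $P=P_{t-1}$ and $Q=Q_{t-1}$. For a function $\Phi$ of the stage-$(t-1)$ view, let $L(\Phi)=\mathbb E_P\Phi-e^\epsilon\,\mathbb E_Q\Phi$. If $\Phi\ge0$, then
$$2L(\Phi)\le2\,\mathbb E_P[a_{t-1}\Phi]\le\Gamma_{t-1}+\mathbb E_P[\Phi^2]. \tag{5}$$
Regard $\phi=a_t(O)$ and $\phi'=a_t(O')$ as functions of the stage-$(t-1)$ view. By the definition of $a_t$,
$$L(\phi)=L(\phi')=\mathbb E_P[\phi^2]=\mathbb E_P[\phi'^2]=\Gamma_t .$$
Put $\tau=(e^\epsilon-1)/2$ and $\psi(u)=\min(u,u^2/\tau)$. We use the test
$$\Phi=\phi+\phi'-\Psi,\qquad\text{where }\ \Psi=\psi(\min(\phi,\phi')).$$
Clearly $\Phi\ge0$.

Since $\psi$ is increasing, $\Psi=\int_0^1\mathbf 1[\psi(\phi)>u]\,\mathbf 1[\psi(\phi')>u]\,du$. Apply (4) to the sets $\mathcal B=\{\psi(a_t)>u\}$, on which $Q_t\le P_t$, and integrate over $u$. We get
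$$\mathbb E_P\Psi-\mathbb E_Q\Psi\le2\alpha\,\mathbb E_P[\psi(\phi)]+2\beta'\le2\alpha\Gamma_t/\tau+2\beta'.$$
Therefore
$$L(\Psi)=e^\epsilon(\mathbb E_P\Psi-\mathbb E_Q\Psi)-2\tau\,\mathbb E_P\Psi\le2e^\epsilon(\alpha\Gamma_t/\tau+\beta')-2\tau\,\mathbb E_P\Psi .$$
Substituting $L(\Phi)=2\Gamma_t-L(\Psi)$ into (5) yields
$$4\Gamma_t\le\Gamma_{t-1}+\mathbb E_P[\Phi^2-4\tau\Psi]+4e^\epsilon(\alpha\Gamma_t/\tau+\beta'). \tag{6}$$

**A pointwise bound.** We claim that $\Phi^2-4\tau\Psi\le\frac54(\phi^2+\phi'^2)$. By symmetry, assume $\phi\ge\phi'$. If $\phi'\ge\tau$, then $\Phi=\phi$ and the claim is immediate. Otherwise $\tau\Psi=\phi'^2$, and
$$\Phi^2-4\tau\Psi\le(\phi+\phi')^2-4\phi'^2=\tfrac54(\phi^2+\phi'^2)-(\phi/2-2\phi')^2-\phi'^2/4 .$$

The expectation in (6) is thus at most $\frac52\Gamma_t$. Moreover, $4e^\epsilon\alpha/\tau=8\alpha/(1-e^{-\epsilon})\le1/6$, because $1-e^{-\epsilon}\ge0.6\epsilon$. So (6) gives $\frac43\Gamma_t\le\Gamma_{t-1}+4e^\epsilon\beta'$, which is (3). $\square$

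## 6 Hiding Shifts in a Group: Proof of Theorem 1

**Lemma 1.** *Suppose that two independent samples from $\mu$ fail to be $\rho$-separated with probability $\gamma$. Let $g$ be the sum of $b$ independent copies of $h$. For every $\theta_0\in(0,1]$, the function $g$ is $(\alpha,\beta)$-smooth with*
$$\alpha=O(\theta_0)+\sqrt{|G|}\,e^{-\rho b\theta_0^2/(2\pi^2)},\qquad\beta=\sqrt{|G|\gamma}.$$

*Proof.* For a character $\chi$ of $G$, write $\chi(v)=e^{i\theta}$ with $|\theta|\le\pi$.

Let $p$ be the distribution of $h(x)-h(x')$ for a separated pair. The function $p_0(y)=\min(p(y),p(y+v))$ has total mass at least $\rho$, and $p(y)\ge\frac12(p_0(y)+p_0(y-v))$. Hence
$$\Big|\sum_yp(y)\chi(y)\Big|\le1-\rho\big(1-\cos(\theta/2)\big)\le e^{-\rho\theta^2/\pi^2}.$$
Fix $T$, and put $f=f_{g,T}$ and $\hat f(\chi)=\sum_yf(y)\chi(y)$. Expanding the square over pairs of inputs gives
$$\mathbb E|\hat f(\chi)|^2\le\gamma+\mu(T)^2e^{-\rho b\theta^2/\pi^2}. \tag{7}$$

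Fix a smooth function $\xi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. On $[-\pi,\pi]$, expand
$$(1-e^{i\theta})\,\xi(\theta/\theta_0)=\sum_{j\in\mathbb Z}c_je^{ij\theta}.$$
The left side is supported on an interval of length $4\theta_0$, is $O(\theta_0)$, and has second derivative $O(1/\theta_0)$. Thus $|c_j|=O(\min(\theta_0^2,j^{-2}))$, and so $\sum_j|c_j|=O(\theta_0)$.

Define $F$ by $f(y)-f(y-v)=\sum_jc_jf(y-jv)+F(y)$. The sum on the right has $\ell_1$-norm $O(\theta_0)\mu(T)$. The transform $\hat F(\chi)$ vanishes when $|\theta|\le\theta_0$, and otherwise $|\hat F(\chi)|\le2|\hat f(\chi)|$. By Cauchy–Schwarz and Parseval,
$$\|F\|_1^2\le\sum_\chi|\hat F(\chi)|^2\le4\sum_{\chi:\,|\theta|>\theta_0}|\hat f(\chi)|^2 .$$
The lemma follows from (7) and Jensen's inequality. $\square$

**Putting it all together.** Let $r=\lceil8\lg(1/\delta)\rceil$, so that $(3/4)^r\le\delta^2/2$. Split the iterations into $r$ blocks of size at least $\lfloor k/r\rfloor$. Condition on $Z=z$, and let $\gamma_z$ be the probability that a pair is not separated.

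Take $\theta_0$ to be a small constant multiple of $\epsilon$. By Lemma 1 and the bound on $k$, each block is $(\epsilon/80,\sqrt{|G|\gamma_z})$-smooth. Apply Theorem 4 with $N=|G|$, and average over $z$ using concavity. Both divergences are at most
$$\big(\delta^2/2+33\,|G|^{2r+1/2}\,2^{-m/2}\big)^{1/2},$$
which is at most $\delta$ by the bound on $m$. $\square$

## 7 DDP of Counting Sketches: Proof of Theorem 2

### 7.1 Smoothness at the Optimal Rate

The factor $\lg(|G|/\epsilon)$ in Theorem 1 comes from passing from $\ell_2$ to $\ell_1$ over the whole group. For counting sketches we avoid it by cutting the source into pieces on which typical distances are comparable to the diameter.

Write $\nabla f(y)=f(y+1)-f(y)$. The following inequality is proved in Appendix A.

**Lemma 2.** *For every finitely supported distribution $f$ on $\mathbb Z$, every $y_0\in\mathbb Z$ and every $\sigma\ge1$,*
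$$\tfrac12\|\nabla f\|_1\le\frac1\sigma+\frac1{\sigma^2}\sum_y|y-y_0|f(y)+3\sigma^{3/2}\|\nabla^2f\|_2 .$$

**Lemma 3.** *Let $h$ be $\{0,1\}$-valued, and suppose that every set of diameter at most $\rho$ has $\mu$-mass at most $\gamma$. If $b\ge1/\rho$, then the sum $g$ of $b$ independent copies of $h$ is $\big(O(1/\sqrt{\rho b}),\,2b^7\gamma\big)$-smooth for $v=1$.*

*Proof.* Fix $T$, and let $p(x)=\mathbb E\,h(x)$.

**Decomposing the source.** Split $T$ into at most $b+1$ classes according to $\lfloor bp(x)\rfloor$. Within each class, repeat the following step while the remaining set $T'$ has mass above $b^6\gamma$. Among all $u\in[\rho,1]$ and all $K\subseteq T'$ of diameter at most $u$, choose a pair maximizing $\mu(K)/u^3$, and remove $K$.

The total mass left over is at most $2b^7\gamma$. By subadditivity, it suffices to show that $\mathbb E\,\mathsf R(g,K)=O(\mu(K)/\sqrt{\rho b})$ for each removed piece.

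Fix a piece $(K,u)$. Let $\nu$ be $\mu$ conditioned on $K$, and let $\sigma=\sqrt{bu}$. Then $1\le\sqrt{\rho b}\le\sigma\le\sqrt b$. Since $(T',1)$ was a candidate, $\mu(K)\ge\rho^3\mu(T')\ge b^3\gamma$. We obtain two bounds:

- Sets of diameter at most $\rho$ have $\nu$-mass at most $b^{-3}$.
- For $w\ge\rho$, sets of diameter at most $w$ have $\nu$-mass at most $(w/u)^3$, by maximality.

**Bounding second differences.** Put $\bar d=\min(d,1-d)$. Since $h$ is binary, each set $\{x':\bar d(x,x')\le w\}$ is a union of two sets of diameter at most $2w$. For independent $X,X'\sim\nu$ and all $w\ge0$, it follows that
$$\Pr[\bar d(X,X')\le w]\le16(w/u)^3+2b^{-3}.$$
Integrating against $ae^{-aw}\,dw$ gives, for every $a>0$,
$$\mathbb E\,e^{-a\bar d(X,X')}\le96(au)^{-3}+2b^{-3}. \tag{8}$$

Fix $x,x'$, and let $D,D'$ be independent copies of $h(x)-h(x')$. Then $|D-D'|=1$ with probability $2d(1-d)\ge\bar d$. So for $|\theta|\le\pi$,
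$$|\mathbb E\,e^{i\theta D}|^2=\mathbb E\cos(\theta(D-D'))\le1-\bar d\,(1-\cos\theta)\le e^{-2\bar d\theta^2/\pi^2}.$$

For fixed $g$, let $f$ be the distribution of $g(X)$ with $X\sim\nu$, and let $\hat f(\theta)=\sum_yf(y)e^{i\theta y}$. Expanding over pairs and using (8) with $a=b\theta^2/\pi^2$, we get
$$\mathbb E|\hat f(\theta)|^2\le O\big(\min(1,|\sigma\theta|^{-6})\big)+2b^{-3}.$$
By Parseval,
$$\mathbb E\|\nabla^2f\|_2^2\le\frac1{2\pi}\int_{-\pi}^\pi\theta^4\,\mathbb E|\hat f(\theta)|^2\,d\theta=O(\sigma^{-5}+b^{-3})=O(\sigma^{-5}).$$

**Bounding the spread.** Fix $x_0\in K$. For each $x\in K$, the variable $g(x)-g(x_0)$ has variance at most $bu=\sigma^2$. Its mean is at most 1 in absolute value, because $x$ and $x_0$ lie in the same class. Hence $\mathbb E|g(X)-g(x_0)|\le2\sigma$.

Apply Lemma 2 with $y_0=g(x_0)$ and take expectations. This gives $\mathbb E\,\mathsf R(g,K)=O(\mu(K)/\sigma)$, as required. $\square$

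### 7.2 Hiding a Unit Shift

Let $\Delta(x)=S(x^+)-S(x)$. This shift is correlated with both the input and the seeds, so we give it to the adversary.

**Lemma 4.** *Assume the hypotheses of Theorem 2(a), and let the sensitivity satisfy $k\eta\le\epsilon/320$. Then*
$$(Z,\mathbf h,\Delta(X),S(X))\approx_{\epsilon,\delta}(Z,\mathbf h,\Delta(X),S(X)+1).$$

*Proof.* Form $r=\lceil8\lg(1/\delta)\rceil$ blocks of size at least $\lfloor k/r\rfloor$. Condition on $Z=z$, and let $\gamma_z$ be the largest mass of a set of diameter at most $\rho$. By Lemma 3 and the bound on $k$, each block $g$ is $(\epsilon/160,\,2k^7\gamma_z)$-smooth.

Consider $\tilde g(x)=(g(x),\,g(x^+)-g(x))\in\mathbb Z^2$ with the shift $v=(1,0)$. The functions $f_{\tilde g,T}$ and $f_{(g,0),T}$ differ in $\ell_1$-norm by at most $2\mu\{x\in T:g(x^+)\ne g(x)\}$. Therefore
$$\mathbb E\,\mathsf R(\tilde g,T)\le\mathbb E\,\mathsf R(g,T)+2k\eta\,\mu(T),$$
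and $\tilde g$ is $(\epsilon/80,\,2k^7\gamma_z)$-smooth.

Apply Theorem 4 to the blocks $\tilde g$ with $N=(k+1)^2$, and average over $z$. Both divergences are at most
$$\big(\delta^2/2+66(k+1)^{4r}k^7\,2^{-H_\rho(X|Z)}\big)^{1/2}\le\delta.\qquad\square$$

Taking $x^+=x$ proves Theorem 2(a).

### 7.3 From Unit Shifts to Neighboring Inputs

**Lemma 5.** *Let $Y\in\mathbb Z^q$, and suppose that $(V,Y)\approx_{\epsilon_0,\delta_0}(V,Y+e_i)$ for every unit vector $e_i$. Let $\Delta\in\mathbb Z^q$ be a function of $V$ with $\Pr[\|\Delta\|_1>s]\le\delta_1$. Then $(V,Y)\approx_{s\epsilon_0,\delta_2}(V,Y+\Delta)$, where $\delta_2=\delta_1+2qs\,e^{s\epsilon_0}\delta_0$.*

*Proof.* Condition on $V$. Let $\delta(V)$ be the sum of the $2q$ conditional divergences $\mathsf D_{\epsilon_0}(Y,Y\pm e_i)$, so that $\mathbb E\,\delta(V)\le2q\delta_0$.

If $\|\Delta\|_1\le s$, join $0$ to $\Delta$ by at most $s$ unit steps. A divergence does not change when both of its arguments are translated. Chaining the steps therefore bounds $\mathsf D_{s\epsilon_0}$, in either direction, by $s\,e^{s\epsilon_0}\delta(V)$. If $\|\Delta\|_1>s$, bound it by 1. Now average over $V$. $\square$

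**Proof of Theorem 2(b).** Let $Y$ be the vector of the $q$ outputs, and let $\Delta$ be the vector of their shifts. Let $V$ consist of $Z$, all seeds, and $\Delta$. The norm $\|\Delta\|_1$ is stochastically dominated by $\mathrm B(qk,\eta)$, so we may take $\delta_1=\delta/2$.

Fix $i$, and add to $Z$ the seeds, outputs and shifts of the other sketches. The seeds cost no entropy. By (1), the outputs and shifts cost at most $2(q-1)\lg(k+1)$ bits. The seeds of sketch $i$ remain independent of the input.

Lemma 4, with $\epsilon_0=\epsilon/s$ and $\delta_0=\delta/(12qs)$, now gives $(V,Y)\approx_{\epsilon_0,\delta_0}(V,Y+e_i)$. By Lemma 5, $(V,Y)\approx_{\epsilon,\delta}(V,Y+\Delta)$. Dropping $\Delta$ from the view completes the proof. $\square$

## 8 The Converse: Proof of Theorem 3

**The leakage.** Condition on $Z=z$. Let $K$ be a set of diameter at most $\rho$ with the largest mass $\gamma_z$, and fix $x_0\in K$. With $p(x)=\mathbb E\,h(x)$, put
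$$\Lambda=\big\lfloor(k-1)(p(X)-p(x_0))\big\rfloor\ \text{ if }X\in K,\qquad\Lambda=\perp\ \text{ otherwise}.$$
This takes at most $2k$ values.

**The test.** For the first statement, let $\mathcal E$ be the event $X\in K$, and set $\zeta=\eta_0=1$. For the second, let $\mathcal E$ also require $h_1\in E$ and $h_2,\dots,h_k\in F$. In both cases the adversary can recognize $\mathcal E$, and $\Pr[\mathcal E]\ge\gamma_z\eta_0/2$.

On $\mathcal E$, the two outputs being compared are $S(X)$ and $S(X)+\zeta$. The adversary can therefore compute $V=\zeta\cdot(S(X)-S(x_0)-\Lambda)$ from the first view, and the same computation gives $V+1$ on the second.

**Tail bounds.** If $D\in\{-1,0,1\}$ and $|a|\le2$, then $e^{aD}\le1+aD+\frac54a^2D^2$. For $x\in K$, let $V_0$ be $\sum_{j\ge2}(h_j(x)-h_j(x_0))$ minus its mean. It follows that $\mathbb E\,e^{\pm2\epsilon V_0}\le e^{5\epsilon^2\rho k}$.

We have $|\zeta V-V_0|\le2$. Conditioning on $h_2,\dots,h_k\in F$ at most doubles probabilities. With $J=5+5\epsilon^2\rho k$, Markov's inequality gives, for every $u$,
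$$\Pr[\pm V\ge u\mid\mathcal E]\le e^{J-2\epsilon u}. \tag{9}$$

**Comparing the tails.** Let $\delta_z$ be $\mathsf D_\epsilon$ of the second view against the first, conditioned on $z$. Put $\delta'=\delta_z/\Pr[\mathcal E]$ and $R(u)=\Pr[V\ge u\mid\mathcal E]$. Then $R(u-1)\le e^\epsilon R(u)+\delta'$ for all $u$.

Take $u=\lceil J/\epsilon\rceil$ and iterate this inequality $4u$ times. Using (9) at both ends,
$$\tfrac34\le R(-u)\le e^{4\epsilon u}\big(R(3u)+\delta'/\epsilon\big)\le\tfrac14+e^{4(J+1)}\delta'/\epsilon .$$
Thus $\delta_z\ge\frac14\epsilon\eta_0\gamma_z\,e^{-24-20\epsilon^2\rho k}$. Averaging over $z$ proves the theorem. $\square$

## A Proof of Lemma 2

For every integer $\ell\ge1$,
$$-f(y)\le f(y+\ell)-f(y)=\sum_{j=0}^{\ell-1}\nabla f(y+j)\le\ell\,\nabla f(y)+\ell\sum_{j=1}^{\ell-1}|\nabla^2f(y+j-1)|.$$
Choose $\ell(y)=\lceil\sigma^2/(\sigma+|y-y_0|)\rceil$. Since $\nabla f$ sums to zero,
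$$\tfrac12\|\nabla f\|_1=\sum_y[-\nabla f(y)]_+\le\sum_y\frac{\sigma+|y-y_0|}{\sigma^2}f(y)+\sum_{j\ge1}\ \sum_{y:\,\ell(y)>j}|\nabla^2f(y+j-1)|.$$
If $\ell(y)>j$, then $j<\sigma$ and $|y-y_0|<\sigma^2/j-1$. For each $j$ there are at most $2\sigma^2/j$ such $y$. By Cauchy–Schwarz, the double sum is at most
$$\sum_{1\le j<\sigma}\sqrt{2\sigma^2/j}\ \|\nabla^2f\|_2\le3\sigma^{3/2}\|\nabla^2f\|_2 .\qquad\square$$

## B Proofs of the Corollaries

By 3-wise independence we mean that the hash values of any three distinct points are independent and uniform.

**Sensitivity.** Both sketches can change only if $\pi(x^*)<\min\pi(B)$, where we identify hash values with $1,\dots,M$ in order. We bound this probability by a standard second-moment estimate.

Assume $x^*\notin B$ and condition on $\pi(x^*)=uM$. The number of $x\in B$ with $\pi(x)\le uM$ is a sum of pairwise independent indicators with mean $u|B|$. It is zero with probability at most $1/(1+u|B|)$. Hence
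$$\Pr[\pi(x^*)<\min\pi(B)]\le\int_0^1\frac{du}{1+u|B|}=\frac{\ln(1+|B|)}{|B|}.$$
In both corollaries, therefore, $\eta=O(\lg n/n)$, and $k\eta\le n^{-c/2}$ for large $n$.

### B.1 Proof of Corollary 1

**Part (a).** Let $B,B'$ be in the support given $Z$. Put $j=\lfloor M/(12n)\rfloor$ and $\tau=j/M$, so that $1/(24n)\le\tau\le1/(12n)$.

For $x\in B\setminus B'$ and $y\in A\cap B'$, consider the event that $\pi(x)\le j<\pi(y)\le2j$ and that all other elements of $A\cup B\cup B'$ hash above $2j$. By 3-wise independence and a union bound, its probability is at least $\tau^2(1-6n\tau)\ge\tau^2/2$.

On this event $h(B)\ne h(B')$. If $x\in A$, only $B$ matches $A$. If $x\notin A$, only $B'$ does. These events, together with the symmetric ones for $x\in B'\setminus B$, are disjoint. Thus
$$d(B,B')\ge\frac{\lambda\,|B\triangle B'|}{1152\,n}.$$
With $\rho=\lambda t/(1152n)$, we get $H_\rho(B|Z)\ge H^{\mathsf{set}}_t(B|Z)$. Positive entropy forces $t<2n$, so $\rho\le1$.

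Choose $W=W(n)\to\infty$ with $W\le\lg n$, $t\ge Wn\lg n/k$ and $H_t^{\mathsf{set}}(B|Z)\ge W\lg n\lg k$. Let $s=\lceil W^{1/4}\rceil$ and $\delta=n^{-cs/2}$. For large $n$,
$$\Pr[\mathrm B(k,\eta)>s]\le(k\eta)^{s+1}\le\delta/2\qquad\text{and}\qquad k\eta\le\epsilon/(Cs).$$
Also $s^2\lg(s/\delta)=O(W^{3/4}\lg n)$, whereas $\rho k=\Omega(W\lg n)$ and $H_\rho(B|Z)\ge W\lg n\lg k$. So Theorem 2(b) applies with $q=1$.

**Part (b).** For a uniformly random $\pi$,
$$d(B,B')\le\Pr[\min\pi(B)\ne\min\pi(B')]\le\frac{|B\triangle B'|}{|B\cup B'|}\le\frac{|B\triangle B'|}{\lambda n}.$$
We may assume $t\ge1$. With $\rho=t/(\lambda n)$, both $H_\rho(B|Z)$ and $\rho k$ are $O(\lg n)$.

Fix $y\in A\cap B$, which is possible because $Z$ determines this set. Let $E$ be the event that $\pi(x^*)<\pi(y)$ and that all other elements of $\mathcal U$ hash above $\pi(y)$. Since $\pi$ is injective with probability at least $1/2$, we have $\Pr[E]\ge1/(2|\mathcal U|^2)$. On $E$, every possible $B$ has $h(B)=1$ and $h(B^+)=0$.

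Let $F$ be the event $\pi(x^*)>\min\pi(A)$. On $F$ we have $h(B^+)=h(B)$. Its complement has probability at most $1/|A|+|A|/M\le2/(\lambda n)$, which is below $1/(2k)$ for large $n$. The neighbor map is therefore $n^{-O(1)}$-visible, and Theorem 3 applies. $\square$

### B.2 Proof of Corollary 2

Choose $j$ with $4n\le2^j<8n$, so that $j+2\le w$. Call the number of leading zeros of $\pi(x)$ the *level* of $x$. Let $B,B'$ be in the support given $Z$. Conditioned on the hashes of any one or two elements, all other elements of $B\cup B'$ have level below $j$ with probability at least $1/2$. Summing over disjoint events of this form gives two bounds.

- Suppose, without loss of generality, that $|B\setminus B'|\ge|B\triangle B'|/2$. Place one element of $B\setminus B'$ at level $j+1$ and one element of $B'$ at level $j$. This gives $\Pr[h(B)-h(B')=1]=\Omega(|B\triangle B'|/n)$.
- If $|B\cap B'|\ge n/4$, place one common element at level $j$. Otherwise, place one element from each of $B\setminus B'$ and $B'\setminus B$ at level $j$. In both cases $\Pr[h(B)=h(B')]=\Omega(1)$.

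Consider $\tilde h(B)=(h(B),\,h(B^+)-h(B))$ in $G=\mathbb Z_{kw+2}^2$, with $v=(1,0)$. The second coordinate of $\tilde h(B)-\tilde h(B')$ is zero except with probability $2\eta=o(t/n)$. As before, $t<2n$. Every pair with $|B\triangle B'|>t/2$ is therefore $\rho$-separated with $\rho=\Omega(t/n)$, and $\rho k=\Omega(\lg^5n)$. A ball of radius $t/2$ has diameter at most $t$, so the remaining pairs have probability at most $2^{-\lg^3n}$.

Let $s_0=\lceil\lg\lg n\rceil$, $s=ws_0$, $\epsilon_0=\epsilon/s$ and $\delta_0=n^{-s_0}$. With these parameters, Theorem 1 requires $\rho k$ to be at least $O(s_0^3\lg^4n)$ and $m$ to be at least $O(s_0\lg^2n)$. Both conditions hold for large $n$. No sum wraps around in $G$, so over the integers
$$(Z,\mathbf h,\Delta(B),S(B))\approx_{\epsilon_0,\delta_0}(Z,\mathbf h,\Delta(B),S(B)+1).$$
Finally, $\Pr[|\Delta(B)|>s]\le(k\eta)^{s_0+1}=n^{-\omega(1)}$. Lemma 5 with $q=1$ completes the proof. $\square$
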